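\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ALG}{\ensuremath{\textnormal{\textsc{Alg}}}\xspace}
\newcommand{\OPT}{\ensuremath{\textnormal{\textsc{Opt}}}\xspace}
\newcommand{\MM}{\ensuremath{\textnormal{\textsc{MM}}}\xspace}
\newcommand{\LEVEL}{\ensuremath{\mathrm{level}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathbf{a}}

\title{Online Unit Profit Knapsack with Predicted Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Unit Profit Knapsack has no competitive algorithm without predictions.
Boyar, Favrholdt, and Larsen showed that if the average size of the items in the
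optimal solution is known, the best possible competitive ratio is
$\frac{e-1}{e}\approx 0.6321$. We ask what the variance and the higher moments
of these sizes are worth. For every $k$ and every value of the first $k$
moments, we determine the optimal competitive ratio exactly, in terms of an
integral of the Christoffel function of the moments. The algorithm is
deterministic, and the matching negative result holds for randomized algorithms.
With the average and the variance, the optimal ratio in the worst case is
$\frac{1+\sin D}{2}\approx 0.8368$, where $D=\cos D$. With $k$ moments, it is
$1-\Theta(1/k^2)$. The algorithm maintains a hypothetical packing with the given
moments, and its analysis is based on the first moment that is not given. We also
show that, for fixed $k$, a known bound $\eps$ on the relative errors of the
predictions costs only $O(\eps)$ in the ratio.
\end{abstract}

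\section{Introduction}

In the Online Unit Profit Knapsack Problem, items with sizes in $(0,1]$ arrive
one by one. Each must be accepted or rejected on arrival, the accepted items must
have total size at most~$1$, and the profit is their number. The optimal offline
algorithm, \OPT, takes items in order of increasing size for as long as they fit.

An online algorithm needs some information about the input to be competitive.
Boyar, Favrholdt, and Larsen~\cite{BFL22} proposed the average size of \OPT's
items. One attraction of this prediction is that it can be collected from past
solutions with two counters, one for the number of items and one for their total
size. A third counter, for the sum of the squared sizes, gives the variance, and
each further counter gives one more moment. We study how much these additional
counters help.

The answer is not clear in advance. Moments bound the number of large items in
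the optimal solution. However, a few large items can account for all of the
variance, and the moments generally do not tell whether the current item is one
that \OPT accepts. It turns out that their value can nevertheless be determined
exactly.

\subsection{Previous Work}

The impossibility of competitive online knapsack algorithms goes back to
Marchetti-Spaccamela and Vercellis~\cite{MV95}; see~\cite{CJS16} for unit
profits. The work closest to ours is~\cite{BFL22}. It proves that
$\frac{e-1}{e}$ is the optimal ratio when the average size is known, which is the
case $k=1$ of our main result, and it gives trade-offs for an untrusted average.
Our adversary extends the one used there.

Several other kinds of information have been considered. The size of \OPT's
largest item, together with the space that \OPT leaves for items of that size,
allows ratios close to~$1$~\cite{BFL22}, as does suitably encoded advice for
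general profits~\cite{BKKR14}. For general profits and divisible items,
Daneshvaramoli et al.~\cite{DKLSMH25} show that the smallest profit-to-size ratio
in the optimal solution gives a competitive ratio of exactly~$\frac12$. Im et
al.~\cite{IKQP21} use bounds on the total size of the items of each
profit-to-size ratio, Wu et al.~\cite{WBZ25} use the total size of the input, and
Balab\'an et al.~\cite{BGLSS25} use estimates of the individual items. We know of
no work using the variance or higher moments of the optimal solution.

Moment information has been studied in pricing~\cite{CFKMMM18}, optimal
stopping~\cite{C26}, and search~\cite{MSV26}. In those problems, the moments
describe a probability distribution from which the input is drawn. In ours, they
describe an unknown subset of an adversarial sequence.

We borrow three general ideas. Accepting only what is needed to guard against
the worst continuation is the threat-based approach of El-Yaniv et
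al.~\cite{EFKT01}. Rounding a fractional algorithm within geometric classes is
done in~\cite{DKLSMH25}. The tools concerning moments, including
Lemma~\ref{lem:canonical}, belong to the classical theory of Chebyshev and
Markov~\cite{KN77,S75}.

\subsection{Preliminaries}

An algorithm \ALG is $c$-competitive if
$\ALG(\sigma)\geq c\,\OPT(\sigma)-b$ for all inputs $\sigma$, where the constant
$b$ depends on neither the input nor the prediction. Its competitive ratio is the
supremum of such~$c$. For randomized algorithms, we use the expected profit. We
do not restrict running time. The \emph{level} is the total size accepted so far.

We let $n=\OPT(\sigma)$, and $t$ denotes the largest size accepted by \OPT. Thus,
\OPT accepts every item smaller than~$t$. The average of the $j$th powers of the
sizes of \OPT's items is $a_j$, so $a_0=1$, and $a=a_1$ is the average size. The
advice is $\av=(a_1,\ldots,a_k)$, where $k\geq1$.

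Measures are nonnegative unless they are written as differences. The total mass
of $\mu$ is $|\mu|$, and $\delta_x$ is the unit mass at~$x$. We identify a
collection of items with the measure that has a unit mass at the size of each
item. A \emph{moment vector} $\av$ consists of the first $k$ moments of some
probability measure with bounded support in $[0,\infty)$, and any such measure
\emph{represents}~$\av$. We let $E$ be the linear functional on polynomials of
degree at most $k$ with $E[z^j]=a_j$. To treat both parities of $k$ at once, let
$m=\lfloor k/2\rfloor$ and
\[
  (w(z),\bar w(z))=
  \begin{cases}
    (1,z), & \text{if $k$ is even,}\\
    (z,1), & \text{if $k$ is odd.}
  \end{cases}
\]
We call $\av$ \emph{regular} if $E[wp^2]>0$ for all polynomials $p\neq0$ of
degree at most~$m$. Equivalently, $wP$ has at least $m+1$ support points, where
$P$ is any representing measure. For regular $\av$, define
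\begin{align}
  \beta &= \min\{x : \av \text{ is represented by a measure on } [0,x]\},
  \nonumber\\
  \lambda(x) &= \min\{E[wp^2] : \deg p\leq m,\ w(x)p(x)^2=1\}
  \quad\text{for } x>0, \nonumber\\
  \eta=\eta(\av) &= \max_{y\geq\beta}\ \frac1y\int_\beta^y\lambda(x)\,dx.
  \label{eq:eta}
\end{align}
We have $\beta\geq a>0$. The function $\lambda$ is the \emph{Christoffel
function}. If $p_0,\ldots,p_m$ are orthonormal for the inner product $E[wpq]$,
then $1/\lambda(x)=w(x)\sum_jp_j(x)^2$, so $\lambda$ is positive and continuous.
For $x\geq\beta$, it is the best upper bound that the moments give on the
fraction of \OPT's items having size at least~$x$. This is Markov's inequality
for $k=1$ and Cantelli's inequality for $k=2$.

Multiplying all sizes by the same factor gives a \emph{scaling} of $\av$ and does
not change~$\eta$. If $\av$ is not regular, we set $\eta(\av)=0$.

We use two classical results. The first solves the truncated moment problem on an
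interval; see~\cite[Chapter~III]{KN77}.

\begin{fact}\label{fact:moments}
Let $x>0$. A linear functional $L$ on the polynomials of degree at most $k$ is
integration against a measure on $[0,x]$ if and only if $L[wp^2]\geq0$ and
$L[(x-z)\bar wr^2]\geq0$ for all polynomials $p$ and $r$ for which the arguments
have degree at most~$k$. The measure can be taken to have finite support.
\end{fact}

The second is Gaussian quadrature; see~\cite[Chapter~III]{S75}.

\begin{fact}\label{fact:gauss}
Let $\nu$ be a finitely supported measure on the real line with at least $m+1$
atoms. There is a unique measure $\sum_{j=0}^m v_j\delta_{\xi_j}$, with
$\xi_0>\cdots>\xi_m$ and $v_j>0$, having the same moments as $\nu$ up to order
$2m+1$. The nodes $\xi_j$ and weights $v_j$ are smooth functions of these
moments. The nodes are the eigenvalues of the quadratic form $\int zp^2\,d\nu$
relative to $\int p^2\,d\nu$ on the polynomials of degree at most $m$, and
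$v_j=\min\{\int p^2\,d\nu:\deg p\leq m,\ p(\xi_j)=1\}$.
\end{fact}

By Cauchy's interlacing theorem, applied to multiplication by $z$ in $L^2(\nu)$,
the $i$th smallest node is at least the $i$th smallest atom of $\nu$, and $\xi_0$
is at most the largest atom.

\subsection{Our Results}

Our main result is that the optimal competitive ratio with advice $\av$ is
\[
  1-\eta(\av)\;=\;1-\max_{y\geq\beta}\ \frac1y\int_\beta^y\lambda(x)\,dx .
\]
One deterministic algorithm obtains this ratio for all moment vectors
(Theorem~\ref{thm:positive}). No randomized algorithm does better, even if it only
has to handle the scalings of a single vector (Theorem~\ref{thm:negative}).

Let $c_k$ be the best competitive ratio, over all inputs, of an algorithm
receiving $k$ moments. The formula gives $c_1=\frac{e-1}{e}$, as in~\cite{BFL22}.
In Section~\ref{sec:number}, we derive from it that
\[
  c_2=\frac{1+\sin D}{2}\approx0.8368
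  \qquad\text{and}\qquad
  \frac{2}{5(k^2+1)}\leq 1-c_k\leq\frac{2\ln2}{k^2},
\]
where $D\approx0.7391$ is the solution to $D=\cos D$. Thus, the variance removes
more than half of the loss, and twelve moments give a ratio above $0.99$. For
$k\geq3$, we characterize $c_k$ by a finite-dimensional optimization problem, but
do not have a closed form.

In Section~\ref{sec:semi}, each moment is only known up to a relative
error~$\eps$. We obtain a ratio of $c_2-14\eps$ for two moments and
$c_k-2^{O(k)}\eps$ in general. We do not claim that these error terms are
optimal.

\section{The Moment Matching Algorithm}

In this section, we define a fractional algorithm, \textsc{Moment Matching}
(\MM), which may accept any part of an item. It is rounded in
Section~\ref{sec:positive}. Its parameters are a regular moment vector $\av$ and a
number $N>0$, which will be an upper bound on~$n$. The first lemma provides the
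initial state.

\begin{lemma}\label{lem:canonical}
Let $\av$ be regular.
\begin{enumerate}
\item For each $x\geq\beta$, there is a finitely supported measure $\rho_x$ on
$[0,x]$ such that $\rho_x+\lambda(x)\delta_x$ represents~$\av$. The measure
$w\rho_x$ has exactly $m$ atoms, all smaller than~$x$.
\item The function $\lambda$ is nonincreasing on $[\beta,\infty)$.
\item The maximum in Eq.~\eqref{eq:eta} is attained at some $\gamma>\beta$, and
$\lambda(\gamma)=\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functional $L[f]=E[f]-\lambda(x)f(x)$ satisfies the first condition of
Fact~\ref{fact:moments} by the definition of $\lambda$, and the second because
$x\geq\beta$. This gives~$\rho_x$. Let $p$ attain the minimum defining
$\lambda(x)$. Then $\int wp^2\,d\rho_x=0$, so the atoms of $w\rho_x$ are roots
of~$p$. Hence, there are at most $m$ of them and none equals~$x$. By regularity,
there are exactly~$m$.

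It follows that all roots of $p$ lie in $[0,x)$, so $wp^2\geq1$ on $[x,\infty)$.
Thus, $\lambda(y)\leq E[wp^2]=\lambda(x)$ for $y\geq x$.

Finally, the first part gives $\lambda(x)\leq a/x$. The function maximized in
Eq.~\eqref{eq:eta} is therefore zero at $\beta$, positive after $\beta$, and
tends to zero. It has a maximum at some $\gamma>\beta$, and setting its
derivative to zero gives $\lambda(\gamma)=\eta$.
\end{proof}

The state of \MM consists of a measure $\tau$ of \emph{listed} items, a measure
$\omega$ of \emph{waiting} items, and $m$ \emph{placeholders} with positions
$y_1>\cdots>y_m$ and weights $u_1,\ldots,u_m>0$. If $m=0$, we use the convention
$y_1=0$. The measure $\omega$ is supported at or below $y_1$, and $\tau$ at or
above~$y_1$. With $\nu=w\tau+\sum_{j=1}^m u_j\delta_{y_j}$, the algorithm
maintains the invariant
\begin{equation}\label{eq:inv}
  \int f\,d\nu=N\,E[wf]\qquad\text{for all $f$ with }\deg f\leq2m.
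\end{equation}
Let $x$ denote the largest atom of $\tau$, and let
\[
  \psi(z)=\prod_{j=1}^m(z-y_j),\qquad
  Q(z)=\frac{w(z)\psi(z)^2}{w(x)\psi(x)^2}.
\]
By Eq.~\eqref{eq:inv} and regularity, $\int w\psi^2\,d\tau>0$, so $x>y_1$ and $Q$
is well defined. On $[0,\infty)$, the polynomial $Q$ is nonnegative, and it is
increasing above~$y_1$. Also, $Q(x)=1$.

Each item is fed to Algorithm~\ref{alg:mm} at unit rate during one unit of time.
A dot denotes the derivative with respect to time.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $\tau\gets\eta N\delta_\gamma$;\quad $\omega\gets0$;\quad
       $\sum_ju_j\delta_{y_j}\gets Nw\rho_\gamma$
\For{each input item, of size $s$, and each instant of its time unit}
  \If{$s\geq x$}
    \State Reject the arriving mass
  \ElsIf{$s\leq y_1$}
    \State Accept the arriving mass and add it to $\omega$
  \Else
    \If{$\omega$ has an atom at $y_1$} \Comment{transfer}
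      \State Subtract $w(y_1)\,\omega(\{y_1\})$ from $u_1$, and move the atom to $\tau$
    \EndIf
    \State Accept at rate $1-Q(s)$ \Comment{exchange}
    \State Let $\dot\tau=\delta_s-Q(s)\delta_x$, and move the placeholders to
           preserve Eq.~\eqref{eq:inv}
  \EndIf
\EndFor
\end{algorithmic}
\caption{\textsc{Moment Matching}, \MM.}
\label{alg:mm}
\end{algorithm}

Intuitively, $\tau$ and the placeholders form a hypothetical optimal solution, in
which the placeholders stand for small items. Initially, $\tau$ consists of
$\eta N$ dummy items, the number that we are prepared to lose. Listing a new item
forces some of the largest listed items out. The algorithm cannot remove items
from its knapsack, so it rejects the same amount of the new item instead. This
keeps the count right, but wastes space, since the new item is smaller.

We must check that an exchange can be carried out.

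\begin{lemma}\label{lem:motion}
During an exchange with fixed $s$ and $x$, Eq.~\eqref{eq:inv} determines
$(\dot u,\dot y)$ as a smooth function of $(u,y)$, and $\dot y_j<0$ for
$1\leq j\leq m$.
\end{lemma}
\begin{proof}
The invariant is preserved if and only if, for $\deg f\leq2m$,
\[
  \sum_j\bigl(\dot u_jf(y_j)+u_j\dot y_jf'(y_j)\bigr)=Q(s)w(x)f(x)-w(s)f(s).
\]
Both sides are zero for $f=\psi^2$, so it suffices to consider $\deg f<2m$. By
Hermite interpolation, these equations have a unique solution, which is smooth in
$(u,y)$. Choosing $f=\psi^2/(z-y_j)$ gives
\[
  u_j\,\dot y_j\,\psi'(y_j)^2
  =w(s)\psi(s)^2\left(\frac1{x-y_j}-\frac1{s-y_j}\right)<0. \qedhere
\]
\end{proof}

Thus, an exchange follows a differential equation until the item ends, the atom
at $x$ is used up, or $y_1$ reaches an atom of~$\omega$. There are finitely many
such events per item. Note that $x$ never increases, so $x\leq\gamma$.

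We say that \MM \emph{breaks down} if a transfer would make $u_1\leq0$, or if the
solution of the differential equation cannot be continued up to and including
the next event. In the latter case, $(u,y)$ leaves every compact subset of the
region where the weights are positive and the positions are distinct. After a
breakdown, \MM accepts all arriving mass of size smaller than $\gamma$ and
rejects the rest.

\section{Accurate Predictions}

In this section, we prove that $1-\eta(\av)$ can be obtained and cannot be
improved.

\subsection{Positive Result}\label{sec:positive}

We analyze \MM under an assumption that is general enough to be reused in
Section~\ref{sec:semi}. Let $o$ be the measure of \OPT's items.
\begin{quote}
(A)\quad There are a measure $\mu$ on $[0,t]$ and a number $\alpha<1$ such that
$\mu/N$ represents the vector $\av$ given to \MM, and $o\leq\alpha\mu$.
\end{quote}
For accurate advice and $N>n$, this holds with $\mu=\frac Nno$ and
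$\alpha=\frac nN$. We first bound the profit.

\begin{lemma}\label{lem:profit}
Under (A), \MM accepts a total mass of at least $n-\alpha\eta N$.
\end{lemma}
\begin{proof}
Consider an instant before any breakdown. Let $\sigma'$ be the mass that has
arrived and $A$ the amount accepted. Each step changes $A$ and $|\tau|+|\omega|$
equally, so $A=|\tau|+|\omega|-\eta N$. For $z\geq0$, define
\[
  h(z)=\begin{cases}
    1, & \text{if } z\leq y_1,\\
    1-Q(z), & \text{if } y_1\leq z\leq x,\\
    0, & \text{if } z\geq x.
  \end{cases}
\]
Then $0\leq h\leq1$ and $h\geq1-Q$. The measures $\tau+\omega$ and $\sigma'$ agree
below $x$, since $x$ never increases. By Eq.~\eqref{eq:inv},
$\int Q\,d\tau=NE[Q]$. Hence,
\[
  A=\int Q\,d\tau+\int h\,d(\tau+\omega)-\eta N
   =N(E[Q]-\eta)+\int h\,d\sigma'.
\]
Moreover, $\int h\,d\sigma\geq\int(1-Q)\,do\geq n-\alpha NE[Q]$, and
$E[Q]\geq\lambda(\gamma)Q(\gamma)\geq\eta$. Thus,
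\[
  A+\int h\,d(\sigma-\sigma')
  \geq n+(1-\alpha)NE[Q]-\eta N
  \geq n-\alpha\eta N.
\]
If there is no breakdown, we apply this at the end of the input. Otherwise, we
apply it at most $\eps$ time units before the breakdown. After the breakdown,
mass of size $s$ is accepted at a rate of at least $h(s)$, so the final profit is
at least $n-\alpha\eta N-\eps$, for every $\eps>0$.
\end{proof}

The next three lemmas bound the level. The main case is $t\leq\gamma$. Then no
dummy item is smaller than $t$, so
\begin{equation}\label{eq:signs}
  \tau+\omega\leq\alpha\mu \text{ on } [0,t),
  \qquad\text{while}\qquad
  \mu=0 \text{ on } (t,\infty).
\end{equation}
In particular,
\begin{equation}\label{eq:positive}
  (t-z)(\mu-\tau)\geq(1-\alpha)(t-z)\mu\geq0.
\end{equation}

\begin{lemma}\label{lem:nobreak}
Under (A), if $t\leq\gamma$, then $0\leq y_j<t$ at all times, and \MM does not
break down.
\end{lemma}
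\begin{proof}
We may assume that $m\geq1$. Let $f$ have degree less than $2m$ and be
nonnegative on $[0,\infty)$. By Eq.~\eqref{eq:inv} and
Ineq.~\eqref{eq:positive},
\begin{equation}\label{eq:gram}
  \sum_ju_j(t-y_j)f(y_j)=\int(t-z)wf\,d(\mu-\tau)
  \geq(1-\alpha)\int(t-z)wf\,d\mu.
\end{equation}
By regularity, $w\mu$ has at least $m$ support points below~$t$. Thus, for $f=g^2$
with $\deg g<m$, the right-hand side is a positive definite quadratic form
in~$g$. This form does not depend on time.

Let $g$ be $1$ at $y_j$ and $0$ at the other positions. Taking $f=g^2$ shows that
$u_j(t-y_j)>0$, and taking $f=zg^2$ then shows that $y_j\geq0$. Initially,
$u_j>0$, so $y_j<t$, and this remains true by Lemma~\ref{lem:motion}. A transfer
preserves Eq.~\eqref{eq:inv} whatever the sign of the new $u_1$, so
$u_1(t-y_1)>0$ also holds after it. Hence, no transfer causes a breakdown.

Comparing the determinants of the two quadratic forms in Ineq.~\eqref{eq:gram},
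we see that
\[
  \prod_ju_j(t-y_j)\prod_{i<j}(y_i-y_j)^2
\]
is bounded below by a positive constant. All factors are bounded above, since
$0\leq y_j<t$ and $\sum_ju_j\leq NE[w]$. Therefore, all are bounded away from
zero, and $(u,y)$ stays in a compact subset of the allowed region.
\end{proof}

Let $\xi=\xi_0>\xi_1>\cdots>\xi_m$ be the Gaussian nodes of the current measure
$\nu$, as in Fact~\ref{fact:gauss}. The moments of $\nu$ up to order $2m$ are
fixed, so $\xi$ is a function of $M=\int z^{2m+1}\,d\nu$, which corresponds to the
$(k+1)$st moment of the hypothetical solution. We will charge wasted space to the
decrease of~$\xi$. The next lemma shows that the listed and waiting items fit,
and that $\xi$ cannot decrease too far.

\begin{lemma}\label{lem:state}
Under (A), if $t\leq\gamma$, the following inequalities hold at all times:
\begin{enumerate}
\item $\int z\,d(\tau+\omega)\leq\int z\,d\mu$.
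\item $\xi\geq\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $m=0$, the first inequality follows from Eq.~\eqref{eq:inv}, since
$\omega=0$. For $m\geq1$, let
\[
  g(z)=\frac{z-y_1}{t-y_1}\prod_{j=2}^m\left(\frac{z-y_j}{t-y_j}\right)^2.
\]
By Lemma~\ref{lem:nobreak}, $g$ is nonpositive up to $y_1$ and increasing from
there on, with $g(t)=1$. By~\eqref{eq:signs},
$\int z(1-g)\,d(\tau+\omega-\mu)\leq0$. Using $f=\bar wg$ in Eq.~\eqref{eq:inv}
gives $\int zg\,d\tau=\int zg\,d\mu$. Hence,
\[
  \int z\,d(\tau+\omega-\mu)\leq\int zg\,d(\tau+\omega-\mu)
  =\int zg\,d\omega\leq0.
\]

For the second inequality, Ineq.~\eqref{eq:positive} gives
\[
  \int(t-z)\psi^2\,d(w\mu-\nu)=\int(t-z)w\psi^2\,d(\mu-\tau)\geq0.
\]
Since $w\mu$ and $\nu$ have the same moments up to order $2m$, this says that
$\int z^{2m+1}w\,d\mu\leq M$. Thus, for $\deg p\leq m$,
\[
  \int(\xi-z)wp^2\,d\mu\geq\int(\xi-z)p^2\,d\nu\geq0,
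\]
where the last step uses that $\xi$ is the largest eigenvalue in
Fact~\ref{fact:gauss}. Now suppose that $(\xi-z)\bar wr^2$ has degree at most~$k$.
Then $p=\bar wr$ has degree at most $m$, and $wp^2=z\bar wr^2$, so
\[
  \xi\int(\xi-z)\bar wr^2\,d\mu
  =\int(\xi-z)^2\bar wr^2\,d\mu+\int(\xi-z)wp^2\,d\mu\geq0.
\]
We have $\xi\geq\int z\,d\nu/|\nu|>0$. By Fact~\ref{fact:moments}, $\av$ is
represented on $[0,\xi]$, so $\xi\geq\beta$.
\end{proof}

\begin{lemma}\label{lem:level}
Under (A), the level of \MM never exceeds $\int z\,d\mu$.
\end{lemma}
\begin{proof}
We distinguish two cases, depending on \OPT's largest item.

\paragraph*{Case 1: $t>\gamma$.}
With or without a breakdown, \MM only accepts mass of size smaller
than~$\gamma$. All of this mass belongs to $o$, and $o\leq\mu$.

\paragraph*{Case 2: $t\leq\gamma$.}
By Lemma~\ref{lem:nobreak}, there is no breakdown. Define the \emph{waste} $W$ by
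\begin{equation}\label{eq:waste}
  \LEVEL=\int z\,d(\tau+\omega)-\eta N\gamma+W.
\end{equation}
Initially, $W=0$. At that time, $\nu$ has exactly $m+1$ atoms, so $\xi=\gamma$.
Both $W$ and $\nu$ change only during exchanges, where
\[
  \dot W=s(1-Q(s))-(s-xQ(s))=(x-s)Q(s).
\]

By Eq.~\eqref{eq:inv}, the derivative of $\int f\,d\nu$ equals $\dot M$ for every
fixed monic polynomial $f$ of degree $2m+1$. At a given instant, we use this for
two choices of~$f$. The polynomial $f=(z-x)\psi^2$ vanishes at $x$ and has double
roots at the placeholders, so
\[
  \dot M=w(s)(s-x)\psi(s)^2=-\dot W\,w(x)\prod_{j=1}^m(x-y_j)^2.
\]
For $f=(z-\xi)\prod_{j=1}^m(z-\xi_j)^2$, we differentiate the quadrature formula
$\int f\,d\nu=\sum_jv_jf(\xi_j)$. Only the term $v_0\dot\xi f'(\xi)$ remains. By
Fact~\ref{fact:gauss} and Eq.~\eqref{eq:inv}, $v_0=N\lambda(\xi)w(\xi)$, so
\[
  \dot M=N\lambda(\xi)\,\dot\xi\,w(\xi)\prod_{j=1}^m(\xi-\xi_j)^2.
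\]

The $m$ smallest atoms of $\nu$ are $y_m,\ldots,y_1$, and the largest is~$x$. By
interlacing, $\xi_j\geq y_j$ for $1\leq j\leq m$, and $\xi\leq x$. Hence,
$0<\xi-\xi_j\leq x-y_j$ and $0<w(\xi)\leq w(x)$. Since $\dot W\geq0$, comparing
the two expressions for $\dot M$ gives
\[
  \dot W\leq-N\lambda(\xi)\,\dot\xi.
\]
We integrate over time and use the second part of Lemma~\ref{lem:state}:
\[
  W\leq N\int_\xi^\gamma\lambda(z)\,dz\leq N\int_\beta^\gamma\lambda(z)\,dz
  =\eta N\gamma.
\]
The result follows from Eq.~\eqref{eq:waste} and the first part of
Lemma~\ref{lem:state}.
\end{proof}

It remains to turn fractions into whole items.

\begin{lemma}\label{lem:round}
Suppose that a number $\hat a$ with $\hat a/2\leq a\leq2\hat a$ is known, and that
a deterministic fractional online algorithm has level at most $1+\hat a$ and
profit at least $cn$, where $0\leq c\leq1$. Then a deterministic online algorithm
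accepts at least $cn-18n^{2/3}$ whole items, of total size at most~$1$.
\end{lemma}
\begin{proof}
Let $\eps=\hat a^{1/3}$. Since $na\leq1$, we have $\eps\leq(2/n)^{1/3}$. If
$\eps\geq\frac14$, then $n\leq128$ and the claimed profit is negative, so assume
that $\eps<\frac14$.

Items larger than $\eps^2$ are called \emph{big} and are rejected. For $j\geq0$,
class $j$ consists of the sizes in
$(\eps^2(1+\eps)^{-j-1},\eps^2(1+\eps)^{-j}]$. We simulate the fractional
algorithm on the whole input, and let $Y_j$ be the mass it has accepted from
class~$j$. An item of class $j$ is accepted if it makes
$\lceil(1-3\eps)Y_j\rceil$ increase. This number increases by at most one per
item, so it equals the number of items accepted from the class. The level is at
most
\[
  \sum_{j\geq0}\bigl((1-3\eps)Y_j+1\bigr)\frac{\eps^2}{(1+\eps)^j}
  \leq(1-3\eps)(1+\eps)^2+\eps(1+\eps)\leq1.
\]

Let $B$ be the mass that the fractional algorithm accepts from big items. If
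$na\geq\frac12$, then $B\leq2/\eps^2\leq4na/\eps^2\leq8\eps n$. If $na<\frac12$,
all items rejected by \OPT are larger than $\frac12$, so they contribute at most
$4$ to $B$, while \OPT has at most $na/\eps^2\leq2\eps n$ big items. In both
cases, the profit is at least
\[
  (1-3\eps)cn-B\geq cn-11\eps n-4\geq cn-18n^{2/3}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:positive}
There is a deterministic online algorithm, \ALG, such that for every $k$ and
every input $\sigma$, given the moment vector $\av$ of \OPT's items,
\[
  \ALG(\sigma)\geq(1-\eta(\av))\,\OPT(\sigma)-18\,\OPT(\sigma)^{2/3}.
\]
\end{theorem}
\begin{proof}
If $\av$ is regular, we run \MM with $N=\frac1a+1>n$. Then (A) holds with
$\alpha=n/N$. By Lemmas~\ref{lem:profit} and~\ref{lem:level}, the profit is at
least $(1-\eta)n$ and the level is at most $Na=1+a$. We apply
Lemma~\ref{lem:round} with $\hat a=a$.

Otherwise, $E[wp^2]=0$ for some $p\neq0$ of degree at most~$m$. All of \OPT's sizes
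are roots of $p$, and the moments determine their relative frequencies through a
Vandermonde system. In particular, $t$ and its frequency $\phi$ are known. We
accept all items smaller than $t$ and up to $\lfloor\phi/a\rfloor\geq\phi n$ items
of size~$t$. This gives at least $n$ items, of total size at most
$n(a-\phi t)+\phi t/a\leq1$.
\end{proof}

\subsection{Negative Result}

We now show that Theorem~\ref{thm:positive} is tight for each moment vector
separately. The adversary needs finite collections of items with exactly the
advised moments. The following lemma, in the spirit of the averaging sets of
Seymour and Zaslavsky~\cite{SZ84}, provides them.

\begin{lemma}\label{lem:realize}
Let $\av$ be regular, $x>\beta$, and $0<\eps<1$. For all sufficiently large $n$,
there is a multiset of $n$ numbers in $(0,x]$ with moment vector $\av$, at least
$(1-\eps)\lambda(x)n$ of which equal~$x$.
\end{lemma}
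\begin{proof}
Let $f\neq0$ have degree at most $k$ and be nonnegative on $[0,x]$. We claim that
$E[f]>0$. Let $P$ represent $\av$ on $[0,\beta]$. If $E[f]=0$, then $f$ vanishes
at the support points of $wP$, of which there are at least $m+1$, and the nonzero
ones are double roots. For either parity of $k$, this gives at least $k+1$ roots,
a contradiction. Thus, the functional
\[
  L[f]=E[f]-(1-\eps)\lambda(x)f(x)=\eps E[f]+(1-\eps)\int f\,d\rho_x
\]
is strictly positive on all such~$f$. By separation, $(L[1],\ldots,L[z^k])$ is an
interior point of the convex cone generated by the vectors $(1,z,\ldots,z^k)$ with
$0<z<x$. We can therefore subtract small positive multiples of $k$ distinct
generators and stay in the cone. Consequently, $\av$ is represented by a finitely
supported measure on $(0,x]$ with mass $(1-\eps)\lambda(x)$ at $x$ and at least
$k$ atoms in $(0,x)$.

Round the masses to multiples of $\frac1n$ with sum $1$, changing each by
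$O(\frac1n)$ and rounding up at~$x$. The Jacobian of the first $k$ moments with
respect to the positions of $k$ of the atoms in $(0,x)$ is a Vandermonde matrix
with its rows and columns scaled by nonzero factors. By the implicit function
theorem, for large $n$, small changes of these positions restore the moments.
\end{proof}

\begin{theorem}\label{thm:negative}
Let $\av$ be regular. If a possibly randomized algorithm, receiving the first $k$
moments as advice, is $c$-competitive on the inputs whose advice is a scaling of
$\av$, then $c\leq1-\eta(\av)$.
\end{theorem}
\begin{proof}
Scale $\av$ so that $a_1=1$. Fix $0<\eps<1$ and numbers
$\gamma=x_0>x_1>\cdots>x_\ell>\beta$. For large $n$, let $S_i$ be the multiset
given by Lemma~\ref{lem:realize} for~$x_i$. Algorithm~\ref{alg:adversary} defines
the inputs $\sigma_0,\ldots,\sigma_\ell$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{$j=0,\ldots,i$}
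  \State Give $n$ items of size $x_j/n$ \Comment{round $j$}
\EndFor
\For{each member $z<x_i$ of $S_i$}
  \State Give an item of size $z/n$
\EndFor
\end{algorithmic}
\caption{The adversarial sequence $\sigma_i$.}
\label{alg:adversary}
\end{algorithm}

The $n$ smallest items of $\sigma_i$ have the sizes $z/n$, $z\in S_i$, and they
fill the knapsack exactly. Thus, $\OPT(\sigma_i)=n$, and all of the inputs have
the same advice. Let $nA_i$ be the expected number of items accepted in rounds
$0,\ldots,i$. This number is the same for $\sigma_i$ and~$\sigma_\ell$. Let $b$ be
the additive constant of the algorithm and $\zeta=1-c+b/n$, so that the expected
profit on each input is at least $(1-\zeta)n$.

In $\sigma_i$, at most $n-(1-\eps)\lambda(x_i)n$ items follow the last round.
Hence,
\begin{equation}\label{eq:forced}
  A_i\geq(1-\eps)\lambda(x_i)-\zeta.
\end{equation}

Now consider $\sigma_\ell$, and write the size of each accepted item as $z/n$.
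Since these items fit,
\[
  x_\ell\,\ALG(\sigma_\ell)-n\leq\sum_{\text{accepted}}(x_\ell-z).
\]
The items after the last round contribute at most
$\sum_{z\in S_\ell}(x_\ell-z)=n(x_\ell-1)$ to this sum. By summation by parts, the
expected contribution of the rounds is $-n\sum_{i<\ell}(x_i-x_{i+1})A_i$. Taking
expectations and rearranging, we get
$\sum_{i<\ell}(x_i-x_{i+1})A_i\leq x_\ell\,\zeta$. By Ineq.~\eqref{eq:forced},
\[
  (1-\eps)\sum_{i<\ell}(x_i-x_{i+1})\lambda(x_i)\leq\gamma\,\zeta.
\]
Let $n$ tend to infinity and $\eps$ to zero, and then refine the partition, with
$x_\ell$ tending to~$\beta$. This gives
$\gamma\eta=\int_\beta^\gamma\lambda(x)\,dx\leq\gamma(1-c)$.
\end{proof}

The lower order term in Theorem~\ref{thm:positive} does not depend on $\av$, so
the two theorems also determine the best ratio over all inputs.

\begin{corollary}\label{cor:ck}
For deterministic as well as randomized algorithms, $c_k=1-\sup\eta(\av)$, where
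the supremum is over the regular moment vectors of length~$k$.
\end{corollary}

\section{The Number of Moments}\label{sec:number}

In this section, we evaluate the expression in Corollary~\ref{cor:ck}. For $k=1$
and $a=1$, we have $\beta=1$ and $\lambda(x)=1/x$, so
$\eta=\max_y\frac{\ln y}{y}=\frac1e$.

\subsection{Average and Variance}

With two moments, the ratio depends on the coefficient of variation,
$v=\sqrt{a_2-a^2}/a$. It tends to $1$ both for small and for large~$v$, and the
hardest case is $v\approx0.44$.

\begin{theorem}\label{thm:variance}
For $k=2$ and $v>0$, the optimal competitive ratio is
\[
  1-\frac{v}{1+v^2}\max_{0\leq\theta<\pi/2}\theta\,(1-v\tan\theta).
\]
Its minimum over $v$ is $c_2=\frac{1+\sin D}{2}$, where $D=\cos D$.
\end{theorem}
\begin{proof}
Scale so that $a=1$. By Fact~\ref{fact:moments}, $\beta=1+v^2$. The polynomials
$1$ and $(z-1)/v$ are orthonormal, so $\lambda(x)=v^2/(v^2+(x-1)^2)$. Write
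$v=\tan\varphi$ and $y=1+v\tan(\varphi+\theta)$, where
$0\leq\theta<\frac\pi2-\varphi$. Then $\int_\beta^y\lambda(x)\,dx=v\theta$ and
$y=(1+v^2)/(1-v\tan\theta)$. This proves the first claim, since larger values of
$\theta$ make $1-v\tan\theta$ nonpositive.

For the second claim, note that
\[
  \frac{v\,\theta\,(1-v\tan\theta)}{1+v^2}
  =\frac{\theta\,(\sin(2\varphi+\theta)-\sin\theta)}{2\cos\theta}
  \leq\frac{\theta\,(1-\sin\theta)}{2\cos\theta},
\]
with equality for $\varphi=\frac\pi4-\frac\theta2$. The logarithmic derivative of
the right-hand side is $\frac1\theta-\frac1{\cos\theta}$. Thus, its maximum is
attained at $\theta=D$ and equals $\frac{1-\sin D}{2}$.
\end{proof}

\subsection{Many Moments}

For large $k$, the ratio is governed by the growth of the Chebyshev polynomial
$T_k$ just outside $[-1,1]$. Recall that $T_k(\cos\theta)=\cos k\theta$ and
$T_k(\cosh\theta)=\cosh k\theta$. The hard distribution below is adapted from the
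optimal design for polynomial extrapolation of Hoel and Levine~\cite{HL64}.

\begin{theorem}\label{thm:rate}
For all $k\geq1$,
$\displaystyle\ \frac{2}{5(k^2+1)}\leq1-c_k\leq\frac{2\ln2}{k^2}$.
\end{theorem}
\begin{proof}
Since $T_k$ has the parity of $k$, we can write $T_k(\sqrt z)=\sqrt{w(z)}\,p(z)$
with $\deg p=m$.

For the upper bound, scale a regular vector so that $\beta=1$. Then
$E[wp^2]\leq1$, so $\lambda(x)\leq T_k(\sqrt x)^{-2}$ for $x\geq1$. Substituting
$x=\cosh^2\theta$, we obtain
\[
  \eta\leq\int_1^\infty\frac{\lambda(x)}{x}\,dx
  \leq\int_0^\infty\frac{2\tanh\theta}{\cosh^2k\theta}\,d\theta
  \leq\frac2{k^2}\int_0^\infty\frac{u}{\cosh^2u}\,du=\frac{2\ln2}{k^2}.
\]

For the lower bound, let $y=\cosh^2(1/k)$ and $z_j=\cos^2(j\pi/k)$ for
$0\leq j\leq m$. These points are distinct and decreasing, and $w(z_j)>0$. By
Lagrange interpolation, there are numbers $b_j$ of sign $(-1)^j$ such that
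$F(y)=\sum_jb_jF(z_j)$ whenever $F$ is $\sqrt w$ times a polynomial of degree at
most~$m$. Taking $F(z)=T_k(\sqrt z)$ shows that $\sum_j|b_j|=\cosh1$.

Let $\av$ be represented by the masses $|b_j|/\cosh1$ at the points~$z_j$. This
vector is regular, and $\beta\leq1$. By the Cauchy--Schwarz inequality,
$F(y)^2\leq\cosh^2(1)\,E[F^2]$ for all $F$ as above, so
$\lambda(y)\geq1/\cosh^2(1)>\frac25$. Since $\lambda$ is nonincreasing on
$[\beta,\infty)$ and $\sinh(1/k)\geq1/k$,
\[
  \eta\geq\frac{y-1}{y}\,\lambda(y)
  \geq\frac25\cdot\frac{\sinh^2(1/k)}{1+\sinh^2(1/k)}
  \geq\frac{2}{5(k^2+1)}. \qedhere
\]
\end{proof}

\section{Semi-Trusted Predictions}\label{sec:semi}

Finally, suppose that the algorithm receives predictions
$\hat a=\hat a_1,\hat a_2,\ldots,\hat a_k$ and a number $\eps>0$, with the
guarantee that
\[
  1-\eps\leq a_j/\hat a_j\leq1+\eps\qquad\text{for }1\leq j\leq k.
\]
The predictions need not form a moment vector. The idea is to explain the errors
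by small phantom items that belong to the optimal solution but never arrive.
Assumption~(A) allows for such items.

\begin{theorem}\label{thm:semi}
With these predictions, there is a deterministic algorithm with a competitive
ratio of at least $c_k-5(k+1)^2\,18^k\,\eps$. For $k=2$, there is one with a ratio
of at least $c_2-14\eps$.
\end{theorem}
\begin{proof}
We may assume that the claimed ratio is positive. Suppose that we can compute,
from the predictions alone, numbers $\tilde a_0,\ldots,\tilde a_k$ such that the
differences $\Delta_j=\tilde a_j-a_j$ are the moments of a measure $\Pi$ on
$[0,t]$, where $w\Pi$ has at least $m+1$ support points. Then
$(\tilde a_1,\ldots,\tilde a_k)/\tilde a_0$ is a regular moment vector. Let
$n_0=1/((1-2\eps)\hat a)>n$, and run \MM on this vector with $N=n_0\tilde a_0$.
Assumption~(A) holds with $\mu=n_0(\frac1no+\Pi)$ and $\alpha=n/n_0$.

By Lemmas~\ref{lem:profit} and~\ref{lem:level} and Corollary~\ref{cor:ck}, the
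profit is at least $(1-(1-c_k)\tilde a_0)n$, and the level is at most
$n_0\tilde a_1$. We divide all accepted fractions by $n_0\tilde a_1\geq1$ and
apply Lemma~\ref{lem:round}. The resulting ratio is at least
\begin{equation}\label{eq:padded}
  \bigl(c_k-(1-c_k)\Delta_0\bigr)\,\frac{(1-2\eps)\hat a}{\tilde a_1}.
\end{equation}
It remains to choose the numbers~$\tilde a_j$.

\paragraph*{Two moments.}
Here, $\eps<\frac1{14}$. Let $\tilde a_0=1+45\eps$,
$\tilde a_1=(1+5\eps)\hat a$, and $\tilde a_2=(1+2\eps)\hat a_2$. Then
$4\eps\hat a\leq\Delta_1\leq6\eps\hat a$ and
$\eps\hat a_2\leq\Delta_2\leq3\eps\hat a_2$. From $a^2\leq a_2$, we get
$\hat a^2/\hat a_2\leq(1+\eps)/(1-\eps)^2<\frac54$, so
$\Delta_0\Delta_2>\Delta_1^2$. From $t\geq a_2/a\geq\frac34\hat a_2/\hat a$, we
get $t\Delta_1\geq\Delta_2$. By Fact~\ref{fact:moments}, $\Pi$ exists, and it has
at least two support points. The value of~\eqref{eq:padded} is at least
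\[
  \bigl(c_2-45(1-c_2)\eps\bigr)(1-7\eps)\geq c_2-14\eps.
\]

\paragraph*{Any number of moments.}
Let $\zeta=(k+1)^2\,18^k\eps<\frac15$, so that $\eps\leq\zeta/72$. Put
$\hat a_0=1$ and $q=\hat a_k/(2\hat a_{k-1})$. Then $q\leq a_k/a_{k-1}\leq3q$, and
in particular $q\leq t$. By the Cauchy--Schwarz inequality, $a_j/a_{j-1}$ is
nondecreasing in~$j$. Hence, $a\leq3q$ and $a_j\leq a(3q)^{j-1}$ for
$1\leq j\leq k$, which gives
\[
  |\hat a_j-a_j|\leq3^k\eps\,\hat a\,q^{j-1}\qquad\text{for }0\leq j\leq k.
\]

Let $U$ be the uniform probability measure on $[0,q]$, and let
$\kappa=\zeta\hat a/q\leq4\zeta$. Let $g$ be the polynomial of degree at most $k$
with $\kappa\int z^jg\,dU=\hat a_j-a_j$ for $0\leq j\leq k$. Thus,
$|\int(z/q)^jg\,dU|\leq3^k\eps/\zeta$. We expand $g$ in the shifted Legendre
polynomials
\[
  L_i(z)=\sum_{j=0}^i(-1)^j\binom ij\binom{i+j}{j}\left(\frac zq\right)^j.
\]
They are orthogonal for $U$, with $\int L_i^2\,dU=\frac1{2i+1}$ and $|L_i|\leq1$
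on $[0,q]$. The absolute values of the displayed coefficients sum to at
most~$6^i$. Therefore, on $[0,q]$,
\[
  |g|\leq\sum_{i=0}^k(2i+1)\,6^i\,\frac{3^k\eps}{\zeta}\leq1.
\]
It follows that $\Pi=\kappa(1+g)U$ is a measure of mass $\kappa$ with infinite
support. The corresponding numbers $\tilde a_j=\hat a_j+\kappa q^j/(j+1)$ depend
only on the predictions. Since $\tilde a_1=(1+\zeta/2)\hat a$, the value
of~\eqref{eq:padded} is at least $(c_k-4\zeta)(1-\zeta)\geq c_k-5\zeta$.
\end{proof}

For example, two moments with errors of one percent give a ratio above $0.69$,
which exceeds what is possible with the exact average alone.

\begin{thebibliography}{99}

\bibitem{BGLSS25}
J.~Balab\'an, M.~Gehnen, H.~Lotze, F.~Seesemann, and M.~Stocker.
Online knapsack problems with estimates.
In \emph{MFCS}, volume 345 of \emph{LIPIcs}, article 12, 2025.

\bibitem{BKKR14}
H.-J. B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c}, and P.~Rossmanith.
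The online knapsack problem: Advice and randomization.
\emph{Theoretical Computer Science}, 527:61--72, 2014.

\bibitem{BFL22}
J.~Boyar, L.~M. Favrholdt, and K.~S. Larsen.
Online unit profit knapsack with untrusted predictions.
In \emph{SWAT}, volume 227 of \emph{LIPIcs}, pages 20:1--20:17, 2022.
arXiv:2203.00285.

\bibitem{CFKMMM18}
V.~Carrasco, V.~Farinha Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira.
Optimal selling mechanisms under moment conditions.
\emph{Journal of Economic Theory}, 177:245--279, 2018.

\bibitem{C26}
J.~Correa et al.
On the informativeness of moments in optimal stopping. 2026.

\bibitem{CJS16}
M.~Cygan, \L.~Je\.z, and J.~Sgall.
Online knapsack revisited.
\emph{Theory of Computing Systems}, 58, 2016.

\bibitem{DKLSMH25}
M.~Daneshvaramoli, H.~Karisani, A.~Lechowicz, B.~Sun, C.~Musco, and
M.~Hajiesmaili.
Near-optimal consistency-robustness trade-offs for learning-augmented online
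knapsack problems.
In \emph{ICML}, 2025. arXiv:2406.18752.

\bibitem{EFKT01}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin.
Optimal search and one-way trading online algorithms.
\emph{Algorithmica}, 30(1):101--139, 2001.

\bibitem{HL64}
P.~G. Hoel and A.~Levine.
Optimal spacing and weighting in polynomial prediction.
\emph{Annals of Mathematical Statistics}, 35:1553--1560, 1964.

\bibitem{IKQP21}
S.~Im, R.~Kumar, M.~Montazer Qaem, and M.~Purohit.
Online knapsack with frequency predictions.
In \emph{NeurIPS}, 2021.

\bibitem{KN77}
M.~G. Krein and A.~A. Nudel'man.
\emph{The Markov Moment Problem and Extremal Problems}.
American Mathematical Society, 1977.

\bibitem{MV95}
A.~Marchetti-Spaccamela and C.~Vercellis.
Stochastic on-line knapsack problems.
\emph{Mathematical Programming}, 68:73--104, 1995.

\bibitem{MSV26}
N.~Megow, C.~Stein, and J.~Verschae.
Distributionally robust search: The power of information and the limits of
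moments.
arXiv:2611.04559, 2026.

\bibitem{SZ84}
P.~D. Seymour and T.~Zaslavsky.
Averaging sets: A generalization of mean values and spherical designs.
\emph{Advances in Mathematics}, 52:213--240, 1984.

\bibitem{S75}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
American Mathematical Society, fourth edition, 1975.

\bibitem{WBZ25}
B.~Wu, W.~Bao, and B.~B. Zhou.
Augmenting online algorithms for knapsack problem with total weight information.
In \emph{AAAI}, 2025.

\end{thebibliography}

\end{document}
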